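# The Statistical Price of Computational Simplicity in Grouped Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost by requiring an estimator of the slope in a grouped panel data model to be easy to compute. Suppose there are $N$ units, $T\ge N$ periods, and $G$ groups that need not be separated, with $T$ and $G$ growing as powers of $N$. Up to subpolynomial factors, the optimal rate is $\sqrt{G/(NT)}$, whereas the optimal rate among polynomial-time estimators is $(G\wedge\sqrt N)/\sqrt{NT}$. The lower bound for polynomial-time estimators assumes a partite planted clique conjecture, and the other bounds are unconditional. When $N=T$ and $G\le\sqrt N$, the spectral estimator of Chetverikov and Manresa is therefore optimal among polynomial-time estimators, although exhaustive search improves on it by a factor of about $\sqrt G$. In shorter panels, a gap persists whenever $G^2T$ is polynomially larger than $N$.

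## 1. Introduction

The object of this paper is the slope $\beta\in\mathbb R^d$ in the model
$$y_{it}=x_{it}'\beta+\alpha_{g_it}+v_{it},\qquad x_{it}=\sum_{m=1}^M\rho_{im}\alpha^m_{g_it}+z_{it},\tag{1}$$
where $i=1,\dots,N$ and $t=1,\dots,T$. Only $y_{it}$ and $x_{it}$ are observed. The memberships $g_i\in\{1,\dots,G\}$, the time effects $\alpha^m_{\gamma t}$, with $\alpha^1_{\gamma t}=\alpha_{\gamma t}$, and the loadings $\rho_{im}\in\mathbb R^d$ are unknown constants, while $v_{it}$ and $z_{it}$ are noise.

The first equation is due to Bonhomme and Manresa [3], whose estimator searches over partitions of the units. Chetverikov and Manresa [8] added the second equation and replaced the search by a few eigenvalue computations. For fixed $G$, their spectral estimator has error $O_P(1/(T\wedge N))$ whether or not the groups are separated. When $N=T$, this is the rate available with known groups, so avoiding the search appears to cost nothing.

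The spectral estimator, however, uses the groups only through the rank of a matrix, and its error bound is proportional to $G$. This raises two questions. Can a search over partitions improve the dependence on $G$? If it can, is the improvement available to some other fast algorithm? We answer yes to the first question and, under a planted clique conjecture, no to the second. For $T\ge N$, the optimal rates are as follows, up to factors $N^{o(1)}$.

| | Rate | $N=T=n$, $G=\sqrt n$ |
|---|---|---|
| Known groups | $1/\sqrt{NT}$ | $n^{-1}$ |
| Unknown groups, any estimator | $\sqrt G/\sqrt{NT}$ | $n^{-3/4}$ |
| Unknown groups, polynomial time | $(G\wedge\sqrt N)/\sqrt{NT}$ | $n^{-1/2}$ |

We attain the last two rates with an *exhaustive estimator* and a *convex estimator*. Both allow serial correlation, heteroskedasticity, and unit-specific loadings. The lower bounds hold in a much smaller model, with a binary outcome, one binary strictly exogenous covariate, and independent observations.

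Earlier rates that do not require separation treat the groups as factors. Armstrong, Weidner, and Zeleneev [1] obtain the rate $1/(T\wedge N)$, with a bias bound proportional to the number of factors. Zhu [21] shows that $1/\sqrt{NT}$ is the minimax rate with i.i.d. Gaussian noise and boundedly many factors. We are not aware of an earlier result giving the optimal dependence on $G$, with or without a computational constraint.

The closest results outside panel data concern recovery of the groups. For Gaussian mixtures with $T\ge N$, Even, Giraud, and Verzelen [9] show that clustering becomes possible at squared separation $\sqrt{TG\log G/N}$. They also show that low-degree polynomials need a squared separation of about $(G\wedge\sqrt N)\sqrt{T/N}$. See [7] for lower dimensions. Our rates are essentially these thresholds divided by $T$, but they do not follow from them. Our upper bounds must hold when the groups cannot be recovered, and our lower bounds must exclude methods that learn one scalar without recovering any group. In addition, our computational bound is proved by a reduction, in the tradition of [2, 15], and so covers all polynomial-time algorithms.

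Several tools in that reduction are borrowed. Priors with matching moments are classical in functional estimation [14]. Turning planted bits into Gaussians and then rotating them is a technique of [15, 6, 5]. Nagda and Raghavendra [17], following Hirahara and Shimizu [12], showed that removing low-degree terms and adding noise makes a planted structure detectable only with arbitrarily small polynomial advantage. Our Lemma A.5 adapts their idea.

The additional difficulty here is that $\beta$ must be the same for every unit in every period. In our construction, this forces the hidden groups to cover all units, which leaves no pure noise in which to hide a planted clique. The same obstacle appears for planted colorings in [13], where the reduction covers only a $1-\epsilon$ fraction of the vertices. We overcome it by replacing the groups from the smallest to the largest, so that each replacement frees the units needed for the next one.

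Section 2 defines the estimators and Section 3 states the results. Section 4 constructs the distributions used in the lower bounds. Section 5 proves the theorems, using lemmas collected in Appendix A.

## 2. Estimation

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. Also, $\langle A,B\rangle=\operatorname{tr}(A'B)$, $1_N$ is a vector of ones, and $r=1+dM$.

### 2.1. Criterion Functions

As in [8], let $A^b$ be the $N\times N$ matrix with entries
$$A^b_{ij}=\frac1{NT}\sum_{t=1}^T\{(y_{it}-x_{it}'b)-(y_{jt}-x_{jt}'b)\}^2.$$
Instead of summing its leading eigenvalues, we minimize a weighted sum of its entries. Let $\mathcal W$ be the set of symmetric $N\times N$ matrices $W$ with zero diagonal, $W1_N=1_N$, and $\|W\|\le1$. We use two subsets of $\mathcal W$.

- $\mathcal W_{\rm ex}$ consists of the matrices that are block diagonal with respect to some partition of the units into at most $G$ sets, with every block having nuclear norm at most $5r$.
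- $\mathcal W_{\rm cv}$ consists of the matrices with $\|W\|_*\le5rG$ and $\sum_{i,j}|W_{ij}|\le5rN$.

The absolute entries of an $n\times n$ block sum to at most $n$ times its Frobenius norm, so $\mathcal W_{\rm ex}\subset\mathcal W_{\rm cv}$. Define
$$\hat f_{\rm ex}(b)=\min_{W\in\mathcal W_{\rm ex}}\langle W,A^b\rangle,\qquad \hat f_{\rm cv}(b)=\min_{W\in\mathcal W_{\rm cv}}\langle W,A^b\rangle.$$

**Remark 2.1** (Relation to K-Means). Take a partition without singletons, and put $W_{ij}=1/(n-1)$ for distinct members of a set of size $n$. Then $\langle W,A^b\rangle$ is proportional to the K-means criterion with a degrees-of-freedom correction in each group. The other elements of $\mathcal W_{\rm ex}$ accommodate the loadings $\rho_{im}$. The set $\mathcal W_{\rm cv}$ is a relaxation in the spirit of [18]. ∎

### 2.2. Exhaustive and Convex Estimators

We pass from a criterion to an estimator by the interpolation device of [8]. Let $\mathcal B$ consist of $0_d$, $\pm e_k$, and $e_k+e_l$ for $k<l$, where $e_1,\dots,e_d$ is the standard basis. Exactly one quadratic $b'\hat\Sigma b+\hat S'b+\hat L$, with $\hat\Sigma$ symmetric, agrees with a given criterion on $\mathcal B$. The associated estimator is $-\hat\Sigma^{-1}\hat S/2$, or $0_d$ if $\hat\Sigma$ is singular. Applied to $\hat f_{\rm ex}$ and $\hat f_{\rm cv}$, this gives the exhaustive estimator $\hat\beta_{\rm ex}$ and the convex estimator $\hat\beta_{\rm cv}$.

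**Remark 2.2** (Computation). Each value of $\hat f_{\rm cv}$ solves a semidefinite program. For $N\ge3$, its bounded feasible set contains a relative ball of inverse polynomial radius around $(1_N1_N'-I)/(N-1)$. The value can thus be found in polynomial time to accuracy $1/(NT)$, which suffices below. ∎

## 3. Asymptotic Theory

We keep $d$ and $M$ fixed and let $N\to\infty$. Everything else, including $G\le N$, may change with $N$, except the constants in the assumptions.

### 3.1. Upper Bounds

**Assumption 3.1.** The arrays $(v_{it},z_{it})_{t\le T}$ have mean zero and are independent across $i$. For every unit vector $u\in\mathbb R^T$ and all $i$ and $k$, the variables $\sum_tu_tv_{it}$ and $\sum_tu_tz_{itk}$ have sub-Gaussian norm at most $C_1$.

**Assumption 3.2.** We have $(NT)^{-1}\sum_{i,t}v_{it}z_{it}=O_P(1/\sqrt{NT})$. With probability approaching one, the smallest eigenvalue of $(NT)^{-1}\sum_{i,t}z_{it}z_{it}'$ is at least $c_1>0$.

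**Assumption 3.3.** The quantities $\|\beta\|$, $\|\rho_{im}\|$, and $|\alpha^m_{\gamma t}|$ are at most $C_2$, and $\log N=o(T)$.

**Assumption 3.4.** For each nonempty group, the matrix with rows $(1,\rho_{i1}',\dots,\rho_{iM}')$, where $i$ ranges over the group, has all leverage scores at most $1/4$.

The first three assumptions are versions of conditions in [8]. The fourth is additional. When the loadings are constant within groups, it says that each group has at least four members. Nothing is assumed about the distances between groups.

**Theorem 3.1** (Rates of Exhaustive and Convex Estimators). *Under Assumptions 3.1–3.4,*
$$\hat\beta_{\rm ex}-\beta=O_P\left(\sqrt{\frac{G\log(eG)}{NT}}+\frac{\log(eG)}T\right),\tag{2}$$
$$\hat\beta_{\rm cv}-\beta=O_P\left(\Big(\frac G{\sqrt{NT}}+\frac GT\Big)\wedge\sqrt{\frac{\log N}T}\right).\tag{3}$$

### 3.2. Lower Bound for All Estimators

For the lower bounds, fix $\tau>0$ and $\kappa\in(0,1)$, and let $T=\lfloor N^\tau\rfloor$ and $G=\lfloor N^\kappa\rfloor$. Let $\mathcal P_N$ be the class of distributions under which the pairs $(x_{it},y_{it})\in\{-1,1\}^2$ are independent across $i$ and $t$ and satisfy
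$$\mathbb E[y_{it}\mid x_{it}]=x_{it}\beta+\alpha_{g_it},\qquad \mathbb E[x_{it}]=\rho\,\alpha_{g_it}.$$
Here $|\rho|\le1$, $|\alpha_{\gamma t}|\le1/2$, and there are at most $G$ groups, each with at least four members.

This is a linear probability model with a constant treatment effect. Its noise variables are bounded and independent across $(i,t)$, with $\mathbb E[v_{it}z_{it}]=0$ and $\mathbb E[z_{it}^2]\ge3/4$. Every sequence of such models therefore satisfies Assumptions 3.1–3.4, and so (2) and (3) hold uniformly over $\mathcal P_N$.

**Theorem 3.2** (Statistical Lower Bound). *For every $\delta>0$ and every estimator $\hat\beta$,*
$$\liminf_{N\to\infty}\ \sup_{\mathrm P\in\mathcal P_N}\mathrm P\left(|\hat\beta-\beta|\ge N^{-\delta}\sqrt{\frac G{NT}}\right)\ge\frac12.$$

### 3.3. Lower Bound for Polynomial-Time Estimators

We call a procedure *polynomial-time* if it is computed by randomized Boolean circuits of size polynomial in $N$. This includes all randomized polynomial-time algorithms.

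Let $0<\epsilon<(1\wedge\tau)/2$ and $(\tau_1,\tau_2)=(1,\tau)$. For $j=1,2$, put $k_j=\lceil N^{\tau_j/2-\epsilon}\rceil$, and let $B_j$ be the smallest power of two that is at least $N^{\tau_j/2+\epsilon}$. In the *partite biclique problem*, one observes a binary matrix whose rows form $k_1$ known parts of size $B_1$ and whose columns form $k_2$ known parts of size $B_2$. Under the null, the entries are independent fair bits. Under the alternative, one index is also selected uniformly from each part, and all entries whose row and column are both selected are set to one.

**Assumption 3.5.** For every such $\epsilon$ and every polynomial-time test for this problem, the sum of the two error probabilities has a positive limit inferior.

For $\tau=1$, the observed matrix is an off-diagonal block of the adjacency matrix in the $k$-partite planted clique problem, with a clique polynomially smaller than the square root of the number of vertices. The assumption then follows from the $k$-partite planted clique conjecture of Brennan and Bresler [5, Conjecture 2.3], taken for circuits and all large input sizes. For $\tau\ne1$, it is the rectangular analogue. That analogue is somewhat stronger than the rectangular conjecture in [5], where only one side is divided into parts.

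**Theorem 3.3** (Computational Lower Bound). *Under Assumption 3.5, for every $\delta>0$ and every polynomial-time estimator $\hat\beta$,*
$$\liminf_{N\to\infty}\ \sup_{\mathrm P\in\mathcal P_N}\mathrm P\left(|\hat\beta-\beta|\ge N^{-\delta}\,\frac{G\wedge\sqrt N}{\sqrt{NT}}\right)\ge\frac12.$$

**Remark 3.1** (Size of the Gap). If $\tau\ge1$, Theorem 3.2 matches (2) and Theorem 3.3 matches (3) for every $\kappa$. The price of polynomial time is then $\sqrt G\wedge\sqrt{N/G}$, up to $N^{o(1)}$. If $\tau<1$, the first pair still matches when $\kappa+\tau\ge1$, and the second when $\kappa\ge1/2$. Whenever $2\kappa+\tau>1$, the exhaustive estimator beats every polynomial-time estimator by a power of $N$ in worst-case error. ∎

**Remark 3.2** (Optimality of Spectral Estimator). The proof of Theorem 3.1 in [8] splits $A^b$ into two matrices. One has rank at most $2GM+2$ and trace $\bar f(b)$, defined in Section 5. The other does not involve the groups and has norm $O_P(1/(T\wedge N))$. By Lemma A.1 of [8] and Step 1 in the proof of our Theorem 3.1, the spectral estimator thus has error $O_P(G/(T\wedge N))$ when $G=o(T\wedge N)$. For $N=T$ and $G\le\sqrt N$, Theorem 3.3 shows that no polynomial-time refinement can improve the exponent of this rate. ∎

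**Remark 3.3** (Limitations). We do not determine the exact exponents for short panels outside the ranges in Remark 3.1. The distributions behind Theorem 3.3 have groups of very unequal sizes, so the theorem does not cover a model restricted to balanced groups. We also make no claim about the rate of the grouped fixed-effect estimator itself. ∎

## 4. Least Favorable Distributions

### 4.1. Panels from Sign Matrices

Let $R$ be an $N\times T$ matrix of independent signs whose means $\bar R_{g_it}$ all have the same absolute value $a\le1/2$. Independently for each $(i,t)$, set
$$(x_{it},y_{it})=\begin{cases}(R_{it},R_{it})&\text{with probability }1/2,\\(1,-1)\text{ or }(-1,1)&\text{with probability }1/4\text{ each.}\end{cases}\tag{4}$$
Then $\mathbb E[x_{it}]=\mathbb E[y_{it}]=\bar R_{g_it}/2$ and $\mathbb E[x_{it}y_{it}]=0$. A regression on a binary variable is linear, so the equations defining $\mathcal P_N$ hold with
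$$\beta=-\frac{a^2}{4-a^2},\qquad \alpha_{\gamma t}=\frac{(1-\beta)\bar R_{\gamma t}}2,\qquad\rho=\frac1{1-\beta}.$$
It therefore suffices to hide the value of $a$.

### 4.2. Patterns and Cells

A *pattern* is a $Q\times Q$ matrix $\omega$ with entries in $[-1,1]$, where $Q$ is arbitrary. For a finite set $E$ of index pairs $(i,t)$, let
$$\mathsf m_E(\omega)=\mathbb E\prod_{(i,t)\in E}\omega(q_i,s_t),$$
where the labels $q_i$ and $s_t$ are independent and uniform on $\{1,\dots,Q\}$.

Fix $\epsilon>0$, and put $\eta=N^{-\epsilon}$ and $D=\lceil10/\epsilon\rceil$. Lemma A.3 provides finitely supported priors $\pi_0,\pi_1,\pi_*$ under which $\mathsf m_E$ has the same mean whenever $|E|\le D$. Patterns drawn from $\pi_0$ have entries $\pm1/2$, those from $\pi_1$ have entries $\pm1$, and those from $\pi_*$ have a zero row. Let $\bar Q$ be the largest pattern size in their supports. It depends only on $\epsilon$.

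To generate a *cell* with prior $\pi$ and amplitude $a$, draw $\omega\sim\pi$, and draw uniform labels $s_t$ and uniform signs $\mu_t$ for $t\le T$. The cell is the following distribution $\mathsf C$ on $\{-1,1\}^T$: choose a uniform label $q$ and a uniform sign $\sigma$, and then draw independent coordinates with means $a\sigma\mu_t\omega(q,s_t)$. Thus a cell is a mixture of at most $2\bar Q$ groups. If $\mathsf U$ denotes the uniform distribution on $\{-1,1\}^T$, a cell with prior $\pi_*$ contains $\mathsf U$ as a component of weight at least $1/\bar Q$.

Given weights $w_1,\dots,w_J$ summing to one, draw independent cells $\mathsf C_1,\dots,\mathsf C_J$ with amplitude $a$. Then draw the $N$ rows of $R$ independently from $\sum_jw_j\mathsf C_j$. For $h=0,1$, let $\mathbb P_h$ be the law of $R$ when all cells have prior $\pi_h$.

### 4.3. Noise Operator

Let $\mathbb Q_n(\pi,a,p)$ be the law of $n$ rows drawn independently from $(1-p)\mathsf U+p\mathsf C$, for a single random cell $\mathsf C$. We omit $\pi$ when the pattern is the $1\times1$ matrix with entry one.

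Consider the random map on $n\times T$ sign matrices that draws $\omega\sim\pi$ and labels $q_i,s_t$, and multiplies entry $(i,t)$ by an independent sign with mean $\eta\,\omega(q_i,s_t)$. It sends $\mathbb Q_n(\lambda,p)$ to $\mathbb Q_n(\pi,\eta\lambda,p)$. Let $\mathcal T_\pi$ be its Markov operator on $L^2$ of the uniform measure. The products $\prod_{(i,t)\in E}R_{it}$ form an orthonormal basis of eigenfunctions, with eigenvalues $\eta^{|E|}\int\mathsf m_E\,d\pi$. Hence $\mathcal T_\pi$ is self-adjoint, and
$$\|\mathcal T_\pi-\mathcal T_{\pi'}\|\le2\eta^D\le2N^{-10}\quad\text{for }\pi,\pi'\in\{\pi_0,\pi_1,\pi_*\}.\tag{5}$$

## 5. Proofs of Theorems 3.1, 3.2, and 3.3

The letters $c$ and $C$ stand for positive constants that do not depend on $N$, $T$, or $G$.

**Proof of Theorem 3.1.** The argument has four steps.

**Step 1.** We reduce the theorem to a bound on the criterion. Let
$$\bar f(b)=\frac2{NT}\sum_{i,t}\{v_{it}+z_{it}'(\beta-b)\}^2=b'\bar\Sigma b+\bar S'b+\bar L.$$
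Let $\delta_N$ be the rate in (2) or (3), so that $1/\sqrt{NT}\le\delta_N\to0$. Suppose that the corresponding criterion satisfies $\hat f(b)-\bar f(b)=O_P(\delta_N)$ for each $b\in\mathcal B$.

Interpolation is linear and reproduces quadratics, so $\hat\Sigma-\bar\Sigma$ and $\hat S-\bar S$ are $O_P(\delta_N)$. By Assumption 3.2, $\hat\Sigma^{-1}=O_P(1)$ and
$$\bar S+2\bar\Sigma\beta=-\frac4{NT}\sum_{i,t}v_{it}z_{it}=O_P(\delta_N).$$
Since $\beta$ is bounded, $\hat\beta-\beta=-\hat\Sigma^{-1}(\hat S+2\hat\Sigma\beta)/2=O_P(\delta_N)$. It remains to bound $\hat f(b)-\bar f(b)$ for a fixed $b\in\mathcal B$.

**Step 2.** We decompose the criterion. Write the $N\times T$ matrix of residuals $y_{it}-x_{it}'b$ as $F+\Xi$, where
$$F_{it}=\alpha_{g_it}+\sum_m\rho_{im}'(\beta-b)\alpha^m_{g_it},\qquad\Xi_{it}=v_{it}+z_{it}'(\beta-b).$$
Let $\Delta$ be $\Xi\Xi'$ with its diagonal set to zero. For $W\in\mathcal W$, the identity $W1_N=1_N$ gives $\langle W,A^b\rangle=2\langle I-W,(F+\Xi)(F+\Xi)'\rangle/(NT)$. Since $W$ has zero diagonal,
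$$\frac{NT}2\{\langle W,A^b\rangle-\bar f(b)\}=\Lambda+2\langle H,\Xi\rangle-\langle W,\Delta\rangle,\tag{6}$$
where $H=(I-W)F$ and $\Lambda=\langle I-W,FF'\rangle$. Because $0\preceq I-W\preceq2I$, we have $\|H\|_F^2\le2\Lambda$.

Within each group, the columns of $F$ lie in the column space of the matrix in Assumption 3.4. Thus $\operatorname{rank}F\le rG$. Moreover, Lemma A.1, applied group by group, gives an element of $\mathcal W_{\rm ex}$ for which $H=0$ and $\Lambda=0$. For each of our two sets, it is therefore enough to bound $|\langle W,\Delta\rangle|$ from above and $\Lambda+2\langle H,\Xi\rangle$ from below, uniformly over the set.

For a nonempty set $V$ of units, put $h(V)=|V|\log(eN/|V|)$. Let $F_V$ and $\Xi_V$ consist of the rows in $V$, and let $\Pi_V$ project onto the row space of $F_V$. Let $F_V^-$ be $F_V$ minus a best approximation of rank at most $10r$. By Lemma A.2, we may work on the event that, for all $V$,
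$$\|\Delta_{VV}\|\le C\{\sqrt{Th(V)}+h(V)\},\quad\|\Xi_V\Pi_V\|\le C\sqrt{h(V)},\quad|\langle F_V^-,\Xi_V\rangle|\le C\sqrt{h(V)}\,\|F_V^-\|_F.\tag{7}$$

**Step 3.** We prove (3). Let $W\in\mathcal W_{\rm cv}$, and take $V$ to be the set of all units in (7). Then $|\langle W,\Delta\rangle|\le CG(\sqrt{NT}+N)$, and
$$\Lambda+2\langle H,\Xi\rangle\ge\Lambda-2\sqrt{2\Lambda}\,\|\Xi\Pi_V\|_F\ge-2\|\Xi\Pi_V\|_F^2\ge-CGN.$$
Division by $NT$ gives the first rate in (3).

Next, (7) with $|V|=2$ gives $\max_{i,j}|\Delta_{ij}|\le C\sqrt{T\log N}$. The rows of $F$ have norm at most $C\sqrt T$, so a union bound gives $\max_{i,j}|(F\Xi')_{ij}|=O_P(\sqrt{T\log N})$. Since $\sum_{i,j}|W_{ij}|\le5rN$, both $\langle W,\Delta\rangle$ and $\langle H,\Xi\rangle$ are $O_P(N\sqrt{T\log N})$, uniformly in $W$. As $\Lambda\ge0$, the second rate follows.

**Step 4.** We prove (2). Let $W\in\mathcal W_{\rm ex}$ have blocks $W_V$. Put $H_V=(I-W_V)F_V$ and $\Lambda_V=\langle I-W_V,F_VF_V'\rangle$, so that $\|H_V\|_F^2\le2\Lambda_V$.

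Let $P$ project onto the eigenvectors of $W_V$ with eigenvalues above $1/2$. Its rank is at most $10r$, and $I-W_V\succeq(I-P)/2$. Hence
$$\|F_V^-\|_F\le\|(I-P)F_V\|_F\le\sqrt{2\Lambda_V}.$$
Write $H_V=F_V^-+H_1-H_2$, where
$$H_1=(F_V-F_V^-)-W_VPF_V,\qquad H_2=W_V(I-P)F_V.$$
We have $\|H_2\|_F\le\sqrt{2\Lambda_V}$ and $\|H_2\|_*\le5r\sqrt{2\Lambda_V}$. The matrix $H_1=H_V-F_V^-+H_2$ has rank at most $20r$ and Frobenius norm at most $3\sqrt{2\Lambda_V}$. Thus $\|H_1-H_2\|_*\le C\sqrt{\Lambda_V}$.

The rows of $H_1-H_2$ lie in the row space of $F_V$. By (7), $|\langle H_V,\Xi_V\rangle|\le C\sqrt{\Lambda_Vh(V)}$, and so
$$\Lambda_V+2\langle H_V,\Xi_V\rangle\ge-Ch(V).$$
A distribution on at most $G$ points has entropy at most $\log G$, so the sum of $h(V)$ over the blocks is at most $N\log(eG)$. Consequently, $\Lambda+2\langle H,\Xi\rangle\ge-CN\log(eG)$. Also, by (7) and the Cauchy–Schwarz inequality,
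$$|\langle W,\Delta\rangle|\le5r\sum_V\|\Delta_{VV}\|\le C\{\sqrt{GNT\log(eG)}+N\log(eG)\}.$$
Substitution into (6) completes the proof. ∎

**Proof of Theorem 3.2.** We use the construction of Section 4.

**Step 1.** We reduce estimation to testing. Suppose that
$$a\le1/2,\qquad2\bar QJ\le G,\qquad\min_jw_j\ge(\log N)^2/N.\tag{8}$$
Call the triple $(j,q,\sigma)$ that generated a row its group. There are at most $G$ groups, and each has probability at least $(\log N)^2/(2\bar QN)$. By Chernoff's inequality and a union bound, all of them have at least four members with probability $1-o(1)$.

On this event, conditionally on the cells and the memberships, the transformation (4) of $R\sim\mathbb P_h$ has a law in $\mathcal P_N$. Its slope is $\beta_h$, where
$$\beta_0=-\frac{a^2}{16-a^2},\qquad\beta_1=-\frac{a^2}{4-a^2},\qquad\beta_0-\beta_1\ge\frac{11a^2}{60}.$$
Choose a threshold between these slopes, at distance at least $a^2/12$ from each. Let the test $\phi$ apply (4), compute $\hat\beta$, and output one if $\hat\beta$ is below the threshold. Adding its two error probabilities gives
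$$2\sup_{\mathrm P\in\mathcal P_N}\mathrm P(|\hat\beta-\beta|\ge a^2/12)\ge1-|\mathbb E_{\mathbb P_1}\phi-\mathbb E_{\mathbb P_0}\phi|-o(1).\tag{9}$$

**Step 2.** Take $\epsilon=\delta/3$, $J=\lfloor G/(2\bar Q)\rfloor$, $w_j=1/J$, $\lambda^4=J/(4NT)$, and $a=\eta\lambda$. For large $N$, (8) holds and $a^2/12\ge N^{-\delta}\sqrt{G/(NT)}$.

Condition on the cell index of every unit, whose law is the same under $\mathbb P_0$ and $\mathbb P_1$. With probability $1-o(1)$, each cell $j$ receives $n_j\le2N/J$ units. Under $\mathbb P_h$, the corresponding blocks of $R$ are independent with laws $\mathbb Q_{n_j}(\pi_h,\eta\lambda,1)$. By Lemma A.4, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $2JN^{-10}+o(1)$. The theorem now follows from (9). ∎

**Proof of Theorem 3.3.** Fix a positive $\epsilon<\min\{\delta/6,\kappa,(1\wedge\tau)/2\}$.

**Step 1.** We choose the parameters. Let $K$ be the largest power of two not exceeding $N^{(\kappa\wedge1/2)-\epsilon}$. With $\Phi$ the standard normal distribution function, put
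$$p=\frac1{2K},\qquad\theta=\frac1{2\log N}\sqrt{\frac K{B_1B_2}},\qquad\lambda=2\Phi(\theta)-1,\qquad a=\eta\lambda.\tag{10}$$
Since $c\theta\le\lambda\le\theta$, for large $N$ we have $T\lambda^4\le N^{-6\epsilon}$ and
$$\frac{a^2}{12}\ge\frac{cN^{-5\epsilon}}{(\log N)^2}\,\frac{G\wedge\sqrt N}{\sqrt{NT}}\ge N^{-\delta}\,\frac{G\wedge\sqrt N}{\sqrt{NT}}.$$

Let $J_0=8\bar QK$, and take $w_j$ proportional to $(1+1/J_0)^j$ for $j\le J$. Choose $J$ as large as possible subject to $w_1\ge(\log N)^2/N$. Adding a cell multiplies $1/w_1$ by at most three, so $w_1\le3(\log N)^2/N$. Also, $(1+1/J_0)^{J-1}\le N$, so $J\le1+2J_0\log N=o(G)$. Thus (8) holds for large $N$.

The threshold in (9) can be chosen with $O(\log N)$ binary digits, so $\phi$ is polynomial-time. We must show that $\mathbb E_{\mathbb P_1}\phi-\mathbb E_{\mathbb P_0}\phi\to0$.

Fix $h\in\{0,1\}$. Let $\mathbb H_j$ be the law of $R$ when the first $j$ cells have prior $\pi_*$ and the others have prior $\pi_h$. Then $\mathbb H_0=\mathbb P_h$, and $\mathbb H_J$ does not depend on $h$. Since $J\le N$, it suffices to prove that
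$$\max_{1\le j\le J}|\mathbb E_{\mathbb H_j}\phi-\mathbb E_{\mathbb H_{j-1}}\phi|=O(N^{-2}).\tag{11}$$
The intermediate laws need not correspond to models in $\mathcal P_N$.

**Step 2.** We prove (11) for $j\le J_0$. In this range, $w_j\le ew_1\le9(\log N)^2/N$. Except with probability $e^{-3(\log N)^2}$, cell $j$ receives $n\le18(\log N)^2$ units, and then $nT\lambda^4\le1/2$ for large $N$. Condition on the cell indices and on all rows outside cell $j$. Lemma A.4 bounds the conditional total variation distance by $2N^{-10}$, which proves the claim.

**Step 3.** We prove (11) for $j>J_0$. The $J_0$ cells preceding cell $j$ each have weight at least $w_j/e$, and they have prior $\pi_*$ under both laws. Hence $\sum_{l\ne j}w_l\mathsf C_l$ contains $\mathsf U$ with weight at least
$$\frac{J_0w_j}{e\bar Q}\ge2Kw_j=\frac{w_j}p.$$
Moving weight $(1-p)w_j/p$ from this component to cell $j$, we obtain
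$$\sum_lw_l\mathsf C_l=\frac{w_j}p\{(1-p)\mathsf U+p\mathsf C_j\}+\Big(1-\frac{w_j}p\Big)\mathsf M,$$
where $\mathsf M$ is an explicit mixture of product distributions determined by the other cells.

Now consider the following test on an $N\times T$ sign matrix. Draw all cells other than $j$ from their priors. Independently keep each input row with probability $w_j/p$, and otherwise replace it by a draw from $\mathsf M$. Apply $\phi$ to the result.

If the input has law $\mathbb Q_N(\pi_h,\eta\lambda,p)$, the matrix passed to $\phi$ has law $\mathbb H_{j-1}$. If the input has law $\mathbb Q_N(\pi_*,\eta\lambda,p)$, that matrix has law $\mathbb H_j$. Up to exponentially small sampling error, these tests have circuits whose size is bounded by one polynomial for all $j$. For each $N$, choose the $j>J_0$ with the largest difference in (11). Lemma A.5, applied to the resulting sequence of tests, gives (11) and completes the proof. ∎

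## Appendix A. Technical Lemmas

The first lemma uses the Hadamard-square device of [11]. Closely related leverage conditions appear in [19].

**Lemma A.1.** *Let $P$ be an orthogonal projection of rank at most $r$ with diagonal entries at most $1/4$. There is a symmetric $W$ with zero diagonal such that $WP=P$, $\|W\|\le1$, and $\|W\|_*\le5r$.*

*Proof.* Let $\ell$ be the diagonal of $P$, and let $O$ be the entrywise square of $I-P$. Since $\sum_jP_{ij}^2=\ell_i$, the absolute row and column sums of $I-O$ are at most $3/4$. By the Neumann series, $u=O^{-1}\ell$ satisfies $\|u\|_\infty\le1$ and $\|u\|_1\le4r$. Set
$$W=P-(I-P)\operatorname{diag}(u)(I-P).$$
Its diagonal is $\ell-Ou=0$. Its two terms act on orthogonal subspaces, which gives the remaining claims. ∎

**Lemma A.2.** *Let $\Xi$ have independent mean-zero rows $\xi_i\in\mathbb R^T$ whose one-dimensional projections have bounded sub-Gaussian norm. For each $V$, let $F_V^-$ be nonrandom, and let $\Pi_V$ be a nonrandom orthogonal projection of rank at most $|V|$. Then (7) holds for all nonempty $V$ with probability at least $1-3/N$.*

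*Proof.* Fix $V$ and a unit vector $u\in\mathbb R^V$. For $I\subset V$, the vector $\zeta_I=\sum_{i\in I}u_i\xi_i$ satisfies $\mathbb Ee^{w'\zeta_I}\le e^{C\|w\|^2}$ for all $w$. Let $\mathsf g$ be an independent standard Gaussian vector in $\mathbb R^T$. For $|s|\le c$,
$$\mathbb Ee^{4s\zeta_I'\zeta_{V\setminus I}}\le\mathbb Ee^{16Cs^2\|\zeta_I\|^2}=\mathbb Ee^{\sqrt{32C}\,s\,\mathsf g'\zeta_I}\le\mathbb Ee^{32C^2s^2\|\mathsf g\|^2}\le e^{C's^2T}.$$
The form $u'\Delta_{VV}u$ is the average of $4\zeta_I'\zeta_{V\setminus I}$ over all $I\subset V$. By Jensen's and Markov's inequalities, its absolute value exceeds $C(\sqrt{Tx}+x)$ with probability at most $2e^{-x}$. Using a $1/4$-net of size $9^{|V|}$, we conclude that the first bound in (7) fails with probability at most $e^{-3h(V)}$ if $C$ is large.

For a unit vector $w$, the variable $u'\Xi_Vw$ has bounded sub-Gaussian norm. Nets for $u$ and for $w$ in the range of $\Pi_V$ give the same failure probability for the second bound. The same holds for the third, because $\langle F_V^-,\Xi_V\rangle$ has sub-Gaussian norm at most $C\|F_V^-\|_F$. Finally, there are at most $e^{h(V)}$ sets of size $|V|$, and $h(V)\ge\log N$. A union bound finishes the proof. ∎

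The next argument is in the spirit of the result of [10] that the set of subgraph densities has nonempty interior.

**Lemma A.3.** *For every $D$, there are finitely supported priors $\pi_0$, $\pi_1$, and $\pi_*$ under which $\mathsf m_E$ has the same mean for all $|E|\le D$. They are supported, respectively, on patterns with entries $\pm1/2$, patterns with entries $\pm1$, and patterns with a zero row.*

*Proof.* After relabeling, it suffices to match the mean of the vector $\mathsf m(\omega)=(\mathsf m_E(\omega))_{E\subset\{1,\dots,D\}^2}$. For $b\in\{1/2,1\}$, let $\mathcal K_b$ be the convex hull of these vectors over patterns with entries in $[-b,b]$.

An affine identity satisfied by $\mathsf m(s\omega)$ for $0\le s\le1/2$ is polynomial in $s$, and so it also holds at $s=1$. Thus $\mathcal K_{1/2}\subset\mathcal K_1$ have the same affine hull. A point $\mathsf m^\circ$ in the relative interior of $\mathcal K_{1/2}$ is then in the relative interior of $\mathcal K_1$.

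Take a pattern with entries in $[-b,b]$, and replace each entry by a constant $n\times n$ block. This leaves $\mathsf m$ unchanged. Round the new entries independently to $\pm b$, preserving their means. Except with probability $D^2/n$, the $D$ sampled row labels are distinct and so are the $D$ column labels, in which case the sampled entries are rounded independently. The expected moment vector therefore tends to $\mathsf m(\omega)$ as $n\to\infty$. Hence patterns with entries $\pm b$ generate a dense convex subset of $\mathcal K_b$.

Similarly, setting one row of the enlarged pattern to zero changes each moment by at most $D/n$. So patterns with a zero row generate a dense convex subset of $\mathcal K_1$. In finite dimensions, convex sets with the same closure have the same relative interior. All three convex hulls therefore contain $\mathsf m^\circ$. ∎

In the last two lemmas, $\pi,\pi'\in\{\pi_0,\pi_1,\pi_*\}$.

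**Lemma A.4.** *If $nT\lambda^4\le1/2$, the total variation distance between $\mathbb Q_n(\pi,\eta\lambda,1)$ and $\mathbb Q_n(\pi',\eta\lambda,1)$ is at most $2N^{-10}$.*

*Proof.* Let $\ell$ be the density of $\mathbb Q_n(\lambda,1)$ relative to the uniform measure. With independent uniform signs $\sigma_i$ and $\mu_t$,
$$\|\ell\|_2^2=\mathbb E\prod_{i,t}(1+\lambda^2\sigma_i\mu_t)\le\mathbb E\exp\Big\{\frac{T\lambda^4}2\Big(\sum_i\sigma_i\Big)^2\Big\}\le(1-nT\lambda^4)^{-1/2}\le\sqrt2.$$
The two laws have densities $\mathcal T_\pi\ell$ and $\mathcal T_{\pi'}\ell$. The claim follows from (5) and the Cauchy–Schwarz inequality. ∎

**Lemma A.5.** *Let $p$ and $\lambda$ be given by (10). Under Assumption 3.5, the expectations of any polynomial-time test under $\mathbb Q_N(\pi,\eta\lambda,p)$ and $\mathbb Q_N(\pi',\eta\lambda,p)$ differ by at most $N^{-2}$ for all large $N$.*

*Proof.* We identify a test with its probability of outputting one. Suppose that, for a test $\phi$ and infinitely many $N$, the first expectation exceeds the second by more than $N^{-2}$. The opposite case is symmetric. We solve the partite biclique problem along this subsequence. Below, $\Gamma$ denotes a matrix of independent standard normal variables.

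**Step 1.** We construct a test whose size is much smaller than its power. Put $\tilde\phi=(\mathcal T_\pi-\mathcal T_{\pi'})\phi$. Then $|\tilde\phi|\le1$, $\|\tilde\phi\|_2\le2N^{-10}$ by (5), and the mean of $\tilde\phi$ under $\mathbb Q_N(\lambda,p)$ exceeds $N^{-2}$.

This law is that of $\operatorname{sign}(\theta u\mu'+\Gamma)$, where $\mu$ is a uniform sign vector and the $u_i$ are independent, equal to zero with probability $1-p$ and to a uniform sign otherwise. The number of nonzero $u_i$ exceeds $2pN=N/K$ with probability at most $e^{-\sqrt N/6}$. Hence, for some value $k\le N/K$ of this number, the conditional mean of $\tilde\phi$ is at least $N^{-2}/2$. Given that value, $\tilde\phi\ge N^{-2}/4$ with probability at least $N^{-2}/4$. We build $k$ into the circuit. Under the uniform law, in contrast, Chebyshev's inequality shows that $\tilde\phi\ge N^{-2}/8$ with probability at most $256N^{-16}$.

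Define a test $\psi$ as follows. It permutes the rows at random and flips the signs of rows and columns at random. It then estimates $\tilde\phi$ at the resulting matrix from $N^6$ independent simulations, and outputs one if the estimate is at least $3N^{-2}/16$. By Hoeffding's inequality, the estimation error exceeds $N^{-2}/16$ with probability at most $2e^{-cN^2}$. Therefore, for large $N$,
$$\mathbb E\psi(\operatorname{sign}\Gamma)\le CN^{-16},\qquad\mathbb E\psi(\operatorname{sign}(\theta u\mu'+\Gamma))\ge N^{-3}.\tag{12}$$
Owing to the symmetrization, the second bound holds for every sign vector $\mu$ and every $u\in\{0,\pm1\}^N$ with $k$ nonzero entries.

**Step 2.** We distinguish $X=\Gamma$ from $X=2\theta u\mu'+\Gamma$ for all such $u$ and $\mu$. Run $\psi$ on $\operatorname{sign}(X/2+\sqrt3\,\tilde\Gamma/2)$ for $N^8$ independent Gaussian matrices $\tilde\Gamma$, and output one if any run does. By (12), the size is $O(N^{-8})$.

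For the power, we use Borell's reverse hypercontractive inequality [4, 16]. It states that if $\Gamma_1$ and $\Gamma_2$ are standard Gaussian arrays whose corresponding coordinates form independent pairs with correlation $1/2$, and $f_1,f_2\ge0$, then
$$\mathbb E[f_1(\Gamma_1)f_2(\Gamma_2)]\ge\big(\mathbb E\sqrt{f_1(\Gamma_1)}\big)^2\big(\mathbb E\sqrt{f_2(\Gamma_2)}\big)^2.$$
Take $\Gamma_1=\Gamma$, $\Gamma_2=\Gamma/2+\sqrt3\,\tilde\Gamma/2$, and $f_2(\cdot)=\psi(\operatorname{sign}(\theta u\mu'+\cdot))$. Let $f_1$ indicate the event $\mathbb E[f_2(\Gamma_2)\mid\Gamma]\le N^{-7}$, and let $\varpi$ be its probability. Since $\sqrt{f_2}\ge f_2$, (12) gives $\varpi N^{-7}\ge\varpi^2N^{-6}$, so $\varpi\le1/N$. Outside this event, all runs fail with conditional probability at most $e^{-N}$. The power thus tends to one.

**Step 3.** We produce $X$ from an instance of the biclique problem. Put $\nu=1/\log N$. Let $\mathsf P_1$ be the law $N(\nu,1)$ conditioned on the set $\{x:e^{\nu x-\nu^2/2}\le3/2\}$, whose complement has probability at most $e^{-c(\log N)^2}$. For large $N$, the measure $\mathsf P_0=2N(0,1)-\mathsf P_1$ is a probability distribution.

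Replace each one in the instance by a draw from $\mathsf P_1$, and each zero by a draw from $\mathsf P_0$. Under the null, the result is exactly standard Gaussian. Under the alternative, it is within $o(1)$ in total variation of a standard Gaussian matrix with $\nu$ added to the selected entries.

Multiply each column part by an orthonormal Hadamard matrix of order $B_2$. Cut each row part into $K$ blocks of $B_1/K$ rows, and multiply each block by an orthonormal Hadamard matrix of that order. The noise remains standard Gaussian. The mean under the alternative becomes $2\theta u\mu'$, where $\mu$ is a sign vector, and $u$ equals $\pm1$ on exactly one block of each part and zero elsewhere.

Within a part, consider the $K$ rows that occupy the same position in their blocks. Exactly one of them has $u_i\ne0$. There are $k_1B_1/K\ge N/K\ge k$ disjoint sets of this kind. Keep $k$ of them, append $N-kK$ rows of fresh noise, and keep the first $T\le k_2B_2$ columns. This is the input required in Step 2.

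The real variables above reach $\psi$ only through the signs of polynomially many linear combinations, each with a bounded density. Sampling and computing with polynomially many digits therefore changes the error probabilities by $o(1)$. We obtain polynomial-size circuits whose two error probabilities vanish along a subsequence, contrary to Assumption 3.5. ∎
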